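# A NECESSARY AND SUFFICIENT CONDITION FOR UNIQUENESS IN STATIONARY HAMILTON–JACOBI EQUATIONS OF UNDISCOUNTED PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undiscounted infinite horizon problems with finite value function are considered for semilinear parabolic systems. The control operator is bounded and may have finite rank. Two cases are treated. In the first, trajectories of bounded cost are bounded, and the linearizations along unobservable limit orbits are approximately null controllable. In the second, the data obey global Lipschitz bounds and the linearizations are uniformly stabilizable.

In both cases the value function is Lipschitz continuous and semiconcave on bounded sets, and it provides the optimal feedback. If the costs vanish to order $p$, where $p$ is the coercivity exponent of the control cost (no restriction when $p=2$), then uniqueness of the nonnegative solution vanishing at zero is equivalent to a condition on $p$-summable pseudo-orbits of the uncontrolled equation. The control operator does not enter this condition. In the first case, all solutions bounded from below are also classified.

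**Key words.** optimal control, Hamilton–Jacobi equations, infinite horizon, stabilizability, semiconcavity, pseudo-orbits

**AMS subject classifications.** 49L25, 49L20, 93C25, 37B65

## 1. Introduction and setting of the problem

Let $X$, $Y$, $U$ be separable Banach spaces. The *state space* $Y$ is continuously embedded in $X$, and the *control space* $U$ is reflexive. We write $|\ |_X$ for the norm of $X$, $|\ |$ for those of $Y$, $U$ and of dual spaces, and $\|\ \|_p$ for the $L^p$ norm in time. A map is of class $C^{1,1}_{\rm loc}$ if it has a Fréchet derivative that is Lipschitz continuous on bounded sets.

A *pair* $(u,y)$ consists of a control $u\in L^p_{\rm loc}$ and a mild solution $y$, continuous in $Y$, of

$$y'=Ay+F(y)+Bu. \tag{1.1}$$

Its cost and the value function are

$$J_t(u,y)=\int_0^t\{g(y(s))+h(u(s))\}\,ds,\qquad V_\infty(x)=\inf\{J_\infty(u,y);\ y(0)=x\}. \tag{1.2}$$

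As in Cannarsa and Da Prato [5], the problem is called *stable* if $V_\infty$ is finite everywhere. The associated Hamilton–Jacobi equation is

$$H(B^*DV(x))-\langle Ax+F(x),DV(x)\rangle-g(x)=0,\qquad H(v)=\sup_{u\in U}\{-\langle u,v\rangle-h(u)\}. \tag{1.3}$$

The following hypotheses, in which $p\ge2$, are in force throughout.

**(SP)**

(i) $A$ generates a strongly continuous semigroup in $X$, which restricts to one in $Y$. For $0<t\le1$, $e^{tA}$ is compact from $X$ to $Y$, with norm at most $Ct^{-\alpha}$, where $0\le\alpha<1-1/p$.

(ii) $B\in\mathscr L(U;X)$.

(iii) $F\in C^{1,1}_{\rm loc}(Y;X)$ and $F(0)=0$. For every $T$, the solutions of (1.1) exist on $[0,T]$, and are uniformly bounded when $|y(0)|$ and $\|u\|_p$ are bounded.

(iv) $g\in C^{1,1}_{\rm loc}(Y;\mathbf R)$, $g\ge0$, and $g(0)=0$.

(v) $h\in C^{1,1}_{\rm loc}(U;\mathbf R)$ is strictly convex, $h(0)=0$, and $h(u)\ge\gamma|u|^p$ with $\gamma>0$.

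When $F$, $g$, $h$ vanish at zero, hypotheses (SL) of [5] imply (SP) with $Y=X$ and $\alpha=0$.

Theorem 4.4 of [5] asserts that stability makes $V_\infty$ a locally Lipschitz generalized viscosity solution of (1.3). Theorem 5.4 of [5] gives uniqueness among nonnegative solutions vanishing at zero, when $B$ is invertible and the optimal states belong to some $L^r(0,\infty;X)$. The first assertion needs an additional hypothesis (see Remark 4.3). The second gives only a sufficient condition.

For stabilizable linear quadratic problems in finite dimensions, the exact answer is classical: the Riccati equation has a single nonnegative solution if and only if no unobservable eigenvalue has positive real part (see [15], and [20] for the related notion of null controllability with vanishing energy). For nonlinear problems, extremal solutions and sufficient conditions for uniqueness are given in [22], [18], [19] in finite dimensions, and in [4] in discrete time. For parabolic equations, $C^1$ regularity for small initial data is proved in [17].

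The closest nonlinear criterion we know is that of Fathi, Figalli, and Rifford [10, Thm. 1.6]. It concerns a sufficiently smooth vector field on a compact connected manifold of dimension at most three, with control in all directions, quadratic $h$, and $g=0$. There, all solutions are constant if and only if every point is chain recurrent. Our aim is a criterion of this kind in infinite dimensions, with an observation $g$ and a degenerate $B$.

Let $\Phi_t$ be the semiflow of (1.1) with $u=0$. Let $\omega(y)$ be the set of cluster points in $Y$ of $y(t)$ as $t\to\infty$, and write $\omega(x)$ when $y(t)=\Phi_tx$. The *unobservable set* and its *limit set* are

$$N=\{x\in Y;\ g(\Phi_tx)=0\ \ \forall t\ge0\},\qquad \Lambda=\bigcup_{x\in N}\omega(x).$$

The linearization of (1.1) along $y$ is

$$w'=Aw+DF(y)w+Bv,\qquad w(0)=z. \tag{1.4}$$

We work either in the *bounded case* or in the *global case*.

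**(BC)**

(i) For every $R$, the set of points $y(t)$, taken over all $t\geq 0$ and all pairs with $|y(0)|\le R$ and $J_t\le R$, is bounded.

(ii) If $y(t)=\Phi_tx$ with $x\in\Lambda$, then for all $z\in Y$ and $\varepsilon>0$ there are $t>0$ and $v\in L^p(0,t;U)$ such that $|w(t)|<\varepsilon$.

**(GC)**

(i) $DF$ is bounded, and $DF$, $Dg$ are Lipschitz continuous on all of $Y$.

(ii) There are an integer $T$ and a constant $C$ such that, along every pair on $[0,T]$, every $z$ admits $v$ with $\|v\|_p\le C|z|$ and $|w(T)|\le|z|/2$.

By (SP)(iii), condition (BC)(i) holds if $g$ is bounded away from zero outside a ball. Condition (BC)(ii) asks for no bound on the time or on the control. The model case of [5], namely (SL) with $B$ invertible and $g\ge C|x|^r$, satisfies (BC) with $\Lambda=\{0\}$. Condition (GC) allows unbounded optimal states. It includes linear quadratic problems with $(A,B)$ stabilizable, detectable or not.

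A *region* will mean a bounded subset of $Y$ under (BC), and an arbitrary subset under (GC). The uniqueness criterion requires one more condition, which is automatic for $p=2$ (see (2.5)):

**(P)** $h(u)\le C|u|^p$ for $|u|\le1$, and $g^{1/p}$ is Lipschitz continuous on regions.

A *chain* is a sequence $(x_k)_{k\ge0}$ in $Y$. Its *action* is

$$\ell=\sum_{k\ge0}\Big\{|x_{k+1}-\Phi_1x_k|^p+\int_0^1g(\Phi_tx_k)\,dt\Big\}.$$

Let $\delta(x)$ be the infimum of the actions of the chains with $x_0=x$ and $x_k=0$ for large $k$. The function $\delta$ depends on $A$, $F$, $g$, $p$, but not on $B$.

Our main result is Theorem 5.3. For a stable problem satisfying (BC) and (P), it says that *$V_\infty$ is the only nonnegative solution of (1.3) vanishing at zero if and only if $\delta=0$ on $\Lambda$*. Under (GC) and (P), the condition is that $\delta(x_k)\to0$ along every chain of finite action.

The proof rests on a uniform stabilization property established in §3. In §4 this property gives semiconcavity and the feedback formula, with no smallness of the data. In §5 it is used to follow chains by true trajectories. Heat equations controlled on an arbitrary open set are treated in §6.

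Several ideas are borrowed. Stabilization to a trajectory by controllability and compactness appears in [2], [16], and its dual form in [24]. The normalization in Lemma 3.1 comes from the theory of dichotomies [21]. Proposition 5.2 is modelled on the representation formula of weak KAM theory [12], and the Sard-type step in Theorem 5.4 on Mather's argument as used in [10]. Chains with small jumps are those of Conley [7]. Chains with summable jumps go back to [9]; see also [11], [3].

It remains to specify the notion of solution. Set

$$T_t\phi(x)=\inf\{J_t(u,y)+\phi(y(t));\ y(0)=x\}.$$

DEFINITION 1.1. A *solution* of (1.3) is a continuous $V:Y\to\mathbf R$ with $T_tV=V$ for all $t>0$. It is *normalized* if $V\ge0$ and $V(0)=0$.

Under the hypotheses of [5], if $\phi$ is Lipschitz continuous on bounded sets, then $T_{T-t}\phi$ is the unique generalized viscosity solution of the evolution equation with terminal value $\phi$ [5, Prop. 2.1]. Hence the generalized viscosity solutions of [5, Def. 1.2] are exactly the solutions above that are Lipschitz continuous on bounded sets. Our criterion holds in either class.

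## 2. Preliminaries

This section collects standard facts about (1.1).

LEMMA 2.1. *Let $(u_n,y_n)$ be pairs on $[0,T]$ with $y_n(0)$ and $J_T(u_n,y_n)$ bounded. Then $\{y_n(t)\}$ is relatively compact for $0<t\le T$. If $y_n(0)$ converges, a subsequence converges to a pair $(u,y)$, weakly in $L^p$ for the controls and uniformly for the states, and $J_T(u,y)\le\liminf J_T(u_n,y_n)$.*

*Proof.* The functions $F(y_n)+Bu_n$ are bounded in $L^p(0,T;X)$. The map $f\mapsto\int_0^te^{(t-s)A}f(s)\,ds$ is compact from this space to $C([0,T];Y)$. Indeed, the contribution of $t-s<\varepsilon$ has norm $O(\varepsilon^{1-1/p-\alpha})$, and Ascoli's theorem applies to the rest. Finally, $L^p(0,T;U)$ is reflexive, and $\int h(u)$ is convex and lower semicontinuous. □

A diagonal argument now shows, as in [5, Prop. 4.1], that a stable problem has optimal pairs and that $T_t0\uparrow V_\infty$.

If $V$ is a solution, then $J_t+V(y(t))$ is nondecreasing along every pair. If $V$ is also bounded below, the infimum in $T_1V(x)$ is attained. Concatenating minimizers, we obtain from each $x$ a *calibrated pair*:

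$$V(x)=J_t(u,y)+V(y(t))\quad\forall t\ge0. \tag{2.1}$$

Its cost is at most $V(x)-\inf V$.

LEMMA 2.2. *Assume* (BC)(i), *and let $(u,y)$ have finite cost. If $t_n\to\infty$, a subsequence of $y(t_n+\cdot)$ converges locally uniformly to the uncontrolled orbit of a point of $N$. Thus $\omega(y)$ is a nonempty, forward invariant subset of $N$, and it meets $\Lambda$.*

*Proof.* The state $y$ is bounded, so $\{y(t_n)\}$ is relatively compact by Lemma 2.1. The costs of the shifted pairs tend to zero, so their limits have zero cost. If $x\in\omega(y)$, then $\emptyset\ne\omega(x)\subset\omega(y)\cap\Lambda$. □

LEMMA 2.3. *Given a region $D$ and $c,T>0$, there are $C,r>0$ with the following properties. Let $(u,y)$ be a pair on $[0,T]$ with $y(0)\in D$ and $\|u\|_p\le c$. Let $w$ solve* (1.4), *and let $\tilde y$ be the state with initial value $y(0)+z$ and control $u+v$. Then*

$$|w(t)|\le C|z|+C\int_0^t(t-s)^{-\alpha}|v(s)|\,ds, \tag{2.2}$$

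$$\sup|\tilde y-y|\le C\varepsilon,\quad \sup|\tilde y-y-w|\le C\varepsilon^2\qquad\text{if }\varepsilon:=|z|+\|v\|_p\le r, \tag{2.3}$$

$$|\tilde y(t)-y(t)|\le Ct^{-\alpha}|z|_X\qquad\text{if }v=0,\ y(0)+z\in D. \tag{2.4}$$

*Proof.* All the states involved lie in a convex region, on which $DF$ is bounded and Lipschitz continuous. The function $\tilde y-y-w$ solves the linearized equation with zero initial value and a source bounded in $X$ by $C|\tilde y-y|^2$. Each estimate follows from the integral equation and the singular Gronwall inequality [14, Lemma 7.1.1]. □

We will also use the estimate

$$|Dg|^2\le Cg\quad\text{on regions}. \tag{2.5}$$

It follows from $0\le g(x)-s|Dg(x)|+Ls^2/2$ with $s=|Dg(x)|/L$ and $L$ large.

## 3. Uniform stabilizability

Along a pair on $[0,n]$ or $[0,\infty[$, write the solutions of (1.4) at integer times as

$$w(k+1)=P_kw(k)+Q_k\,v(k+\cdot),\qquad P_k\in\mathscr L(Y),\quad Q_k\in\mathscr L(L^p(0,1;U);Y).$$

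The operator $P_k$ is compact, by the proof of Lemma 2.1. By Gronwall's inequality, $P_k$ and $Q_k$ depend continuously, in operator norm, on $y\in C([k,k+1];Y)$.

A *hidden dual arc* is a bounded sequence $(q_k)_{k\ge0}$ in $Y^*$, with $q_0\neq0$, such that

$$q_k=P_k^*q_{k+1},\qquad Q_k^*q_{k+1}=0\qquad(k\ge0). \tag{3.1}$$

All its terms are nonzero, and $\langle q_k,w(k)\rangle$ is independent of $k$, whatever the control $v$.

LEMMA 3.1. *Assume* (BC)(i). *Let $(u_n,y_n)$ be pairs on $[0,n]$ with bounded initial values and costs, and let $P^n_k,Q^n_k$ be their operators. Suppose that $q^n_0,\dots,q^n_n$ satisfy $q^n_k=(P^n_k)^*q^n_{k+1}$ and*

$$|q^n_0|>\tfrac1{16}|q^n_n|+n\max_{k<n}|(Q^n_k)^*q^n_{k+1}|. \tag{3.2}$$

*Then a subsequence of suitable forward shifts of $(u_n,y_n)$ converges, on bounded intervals, to a pair of finite cost on $[0,\infty[$ that carries a hidden dual arc.*

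*Proof.* The states are uniformly bounded, so $\|P^n_k\|\le M$ for some $M\ge1$. Normalize so that $\max_k|q^n_k|=1$, and let the maximum be attained at $k_n$. If $n-k_n$ is bounded, say by $m$, then $|q^n_n|\ge M^{-m}$. In this case (3.2) gives $|q^n_0|\ge M^{-m}/16$, and we replace $k_n$ by $0$. In either case, along a subsequence, $n-k_n\to\infty$ and $|q^n_{k_n}|\ge c>0$.

Put $m_n=k_n+1$, so that $|q^n_{m_n}|\ge c/M$. Since $m_n\ge1$, Lemma 2.1 lets us assume that the pairs shifted by $m_n$ converge to a pair of finite cost. Then $P^n_{m_n+k}\to P_k$ and $Q^n_{m_n+k}\to Q_k$ in norm.

We may also assume that $q^n_{m_n+k}\to q_k$ weakly\* for every $k$. Because $P_k$ is compact, $P_k^*$ maps bounded weakly\* convergent sequences to norm convergent ones. The recursion therefore shows that $q^n_{m_n+k}\to q_k$ in norm. Hence $q_0\ne0$ and $|q_k|\le1$. The maximum in (3.2) is at most $1/n$, so (3.1) holds. □

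LEMMA 3.2. *Under* (BC), *no pair of finite cost carries a hidden dual arc.*

*Proof.* Suppose that $(u,y)$ carries $(q_k)$. For each $n$ there is $j_n\ge n$ with $|q_{j_n}|>|q_{j_n+n}|/16$, since otherwise $(q_k)$ would be unbounded. Apply Lemma 3.1 to the shifts of $(u,y)$ by $j_n$. By Lemma 2.2, we obtain a hidden dual arc along the orbit of some $x\in N$.

Repeating the argument for this orbit gives a hidden dual arc, again denoted by $(q_k)$, along the orbit of a point of $\omega(x)\subset\Lambda$. Given $z$ and $\varepsilon$, take $t$ and $v$ from (BC)(ii), and extend $v$ by zero up to the next integer $k$. By (2.2),

$$|\langle q_0,z\rangle|=|\langle q_k,w(k)\rangle|\le C\varepsilon,$$

with $C$ independent of $\varepsilon$. Thus $q_0=0$, a contradiction. □

PROPOSITION 3.3. *Assume* (BC) *or* (GC). *Given a region $D$ and $c>0$, there are an integer $T$ and a constant $M$ such that, along every pair on $[0,T]$ with $y(0)\in D$ and $J_T\le c$, every $z\in Y$ admits a control $v$ with*

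$$|v(t)|\le M|z|,\qquad v(t)=0\ \text{ where }|u(t)|>M,\qquad |w(T)|\le|z|/4. \tag{3.3}$$

*Proof.* We first find $T$ and $C$ for which one can achieve

$$\|v\|_p\le C|z|,\qquad |w(T)|\le|z|/8. \tag{3.4}$$

Under (GC), apply (GC)(ii) three times. Under (BC), suppose that (3.4) fails with $T=C=n$, for every $n$. Along an offending pair write $w(n)=Pz+Qv$. For some unit vector $z$, the distance from $Pz$ to the symmetric convex set $\{Qv;\ \|v\|_p\le n\}$ is at least $1/8$. The Hahn–Banach theorem gives $q$ with $|q|=1$ and

$$\langle q,Pz\rangle\ge\tfrac18+n|Q^*q|.$$

Set $q^n_n=q$ and $q^n_k=(P^n_k)^*q^n_{k+1}$. Then $q^n_0=P^*q$ and $|(Q^n_k)^*q^n_{k+1}|\le|Q^*q|$. So (3.2) holds, and Lemma 3.1 contradicts Lemma 3.2.

Now let $v$ satisfy (3.4). The set $S$ on which $|u|>M$ or $|v|>M|z|$ has measure $|S|\le(c/\gamma+C^p)M^{-p}$. By (2.2) and Hölder's inequality, replacing $v$ by zero on $S$ changes $w(T)$ by at most $C'|S|^{1-1/p-\alpha}|z|$. This is at most $|z|/8$ when $M$ is large. □

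Fix $R$. The pairs on $[0,\infty[$ with $|y(0)|\le R$ and $J_\infty\le R$ take their values in one region $D$. Choose $T$ and $M$ for this $D$ and $c=R$, and put

$$I_j=[jT,(j+1)T],\qquad \|(v,w)\|=\sup_{j\ge0}\,2^j\operatorname*{ess\,sup}_{I_j}\,(|v|+|w|).$$

For such a pair, let $\mathcal E$ be the vector space of solutions $(v,w)$ of (1.4), with arbitrary $z$, that have finite norm and satisfy $v=0$ where $|u|>M$. Define

$$J'(v,w)=\int_0^\infty\{Dg(y)w+Dh(u)v\}\,dt .$$

By (2.5), $|Dg(y)|\le C(1+g(y))$. Hence $|J'(v,w)|\le C\|(v,w)\|$ whenever $v=0$ where $|u|>M$.

PROPOSITION 3.4. *Assume* (BC) *or* (GC). *There are $C,r>0$, depending only on $R$, such that:*

(i) *every $z\in Y$ equals $w(0)$ for some $(v,w)\in\mathcal E$ with $\|(v,w)\|\le C|z|$;*

(ii) *if $(v,w)\in\mathcal E$ and $\varepsilon=\|(v,w)\|\le r$, there is a pair $(\tilde u,\tilde y)$ with $\tilde y(0)=y(0)+w(0)$, $\tilde y(t)-y(t)\to0$ as $t\to\infty$, and*

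$$J_\infty(\tilde u,\tilde y)\le J_\infty(u,y)+J'(v,w)+C\varepsilon^2. \tag{3.5}$$

*Proof.* For (i), use (3.3) successively on $I_0,I_1,\dots$.

For (ii), we construct the pair interval by interval. Let $\rho_j=(\tilde y-y-w)(jT)$, so that $\rho_0=0$. On $I_j$, let $(v_j,w_j)$ be given by (3.3) for the initial value $\rho_j$, and take $\tilde u=u+v+v_j$. As long as $2^{-j}\varepsilon+|\rho_j|$ is small, (2.3) gives

$$\sup_{I_j}|\tilde y-y-w-w_j|\le C_1(2^{-j}\varepsilon+|\rho_j|)^2,\qquad |\rho_{j+1}|\le\tfrac14|\rho_j|+C_1(2^{-j}\varepsilon+|\rho_j|)^2 .$$

For small $r$ with $16C_1r\le1$, induction yields $|\rho_j|\le16C_12^{-j}\varepsilon^2$. Therefore

$$\|(\tilde u-u-v,\ \tilde y-y-w)\|\le C\varepsilon^2,$$

and $\tilde u=u$ where $|u|>M$. By Taylor's formula, the increase in cost is at most $J'(\tilde u-u,\tilde y-y)+C\varepsilon^2$. This implies (3.5). □

## 4. Existence and regularity

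We call $W$ *semiconcave on bounded sets* if for every $R$ there is $C$ such that each $x$ with $|x|\le R$ admits $q\in Y^*$ with

$$W(x')\le W(x)+\langle q,x'-x\rangle+C|x'-x|^2\qquad\text{for }|x'|\le R. \tag{4.1}$$

Such a $q$ belongs to the Fréchet superdifferential $D^+W(x)$.

LEMMA 4.1. *Assume* (BC) *or* (GC). *Let $\Theta$ be a function on the subsets of $Y$, bounded below, with values in $]-\infty,+\infty]$. Suppose that*

$$W(x)=\inf\{J_\infty(u,y)+\Theta(\omega(y));\ y(0)=x\}$$

*is finite for all $x$. Then $W$ is a solution of* (1.3) *and is Lipschitz continuous on bounded sets. If the infimum is always attained, $W$ is semiconcave on bounded sets.*

*Proof.* Time shifts do not change $\omega(y)$, so $T_tW=W$. The perturbations of Proposition 3.4 do not change it either. Applying that proposition to almost minimizing pairs, we get

$$W(x+z)\le W(x)+C|z|\qquad\text{for }|z|\le r, \tag{4.2}$$

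where $C$ and $r$ depend only on upper bounds for $|x|$ and $W(x)$. Hence $W$ is bounded on compact sets. Now

$$W(x)\le\int_0^1g(\Phi_tx)\,dt+W(\Phi_1x),$$

and $\Phi_1$ maps bounded sets to relatively compact ones. So $W$ is bounded on balls. Thus (4.2) is uniform on balls, and Lipschitz continuity follows by subdividing segments.

Along a minimizing pair from $x$, (3.5) gives

$$W(x+w(0))\le W(x)+J'(v,w)+C\|(v,w)\|^2$$

for small $(v,w)\in\mathcal E$. If $w(0)=0$, replace $(v,w)$ by $s(v,w)$ and let $s\to0^\pm$; this shows that $J'(v,w)=0$. By Proposition 3.4(i), it follows that $J'(v,w)=\langle q,w(0)\rangle$ on $\mathcal E$, for some $q\in Y^*$ with $|q|\le C$. We obtain (4.1) for $|x'-x|$ uniformly small. It holds for the remaining $x'$ after enlarging $C$. □

THEOREM 4.2. *Assume* (SP), *stability, and either* (BC) *or* (GC). *Then $V=V_\infty$ is a normalized solution of* (1.3), *Lipschitz continuous and semiconcave on bounded sets, and $\emptyset\ne D^+V(x)\subset X^*$ for all $x$. An optimal pair starts from every $x$. Along any optimal pair, $B^*D^+V(y(t))$ is a single point for every $t>0$, and*

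$$u(t)=-DH\big(B^*D^+V(y(t))\big)\qquad\text{for a.e. }t>0. \tag{4.3}$$

*Under* (BC), *the same regularity and feedback statements hold for every solution $V$ that is bounded below, with calibrated pairs in place of optimal ones.*

*Proof.* For $V_\infty$, use Lemma 4.1 with $\Theta=0$; optimal pairs are then calibrated. For a general $V$ under (BC), take $\Theta(S)=\inf_SV$. Monotonicity of $J_t+V(y(t))$ gives $V\le W$. By (2.1) and Lemma 2.2, equality holds and the infimum is attained.

Let $x,x'$ lie in a ball. Use a calibrated control for $x$ on $[0,1]$, starting from $x'$. By (2.4), $V(x')-V(x)\le C|x'-x|_X$, and the roles of $x$ and $x'$ can be exchanged. So every $q\in D^+V(x)$ satisfies $|\langle q,z\rangle|\le C|z|_X$. Since $Y$ is dense in $X$ by (SP)(i), we have $q\in X^*$.

Now let $(u,y)$ be calibrated, $t>0$, and $q\in D^+V(y(t))$. Let $v$ be bounded and supported in a set where $u$ is bounded, and let $w$ solve (1.4) with $z=0$. The control $u$ minimizes $J_t+V(y(t))$. Comparison with $u+sv$, as $s\to0^\pm$, gives

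$$\int_0^t\{Dg(y)w+Dh(u)v\}\,ds+\langle q,w(t)\rangle=0. \tag{4.4}$$

By (2.2) and the integral equation, $\int_0^t|w|\,ds+|w(t)|_X\le C\|v\|_1$. Hence $Dh(u)$ is essentially bounded on $[0,t]$. So is $u$, because $\gamma|u|^p\le h(u)\le Dh(u)u$.

We may therefore take $v=v_0$ on $[t-\varepsilon,t]$ and $v=0$ elsewhere, with any $v_0\in U$. Then $\sup|w|=O(\varepsilon^{1-\alpha})$ and $w(t)/\varepsilon\to Bv_0$ in $X$. Thus (4.4) yields

$$\langle B^*q,v_0\rangle=-\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_{t-\varepsilon}^tDh(u(s))v_0\,ds.$$

The right-hand side does not depend on $q$. At Lebesgue points we get $Dh(u(t))=-B^*q$. So $u(t)$ is the unique maximizer in the definition of $H(B^*q)$. This is (4.3), with $DH$ the Gâteaux derivative. □

*Remark* 4.3. Condition (BC)(ii) cannot be omitted. Take $X=Y=U=\mathbf R$, $A=B=0$, and

$$F(y)=y-y^3,\qquad g(y)=y^2(1-y^2)^2,\qquad h(u)=u^2.$$

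Then (SL) of [5] and (BC)(i) hold. Integration gives $V_\infty(x)=(1-x^2)^2/4$ for $x\ne0$, whereas $V_\infty(0)=0$. The problem is stable, but $V_\infty$ is discontinuous. Stability alone therefore does not suffice in [5, Thm. 4.4].

## 5. Uniqueness

Define

$$d(x,z)=\inf\{J_\infty(u,y);\ y(0)=x,\ z\in\omega(y)\}\in[0,\infty].$$

Monotonicity of $J_t+V(y(t))$ shows that every solution satisfies

$$V(x)\le d(x,z)+V(z). \tag{5.1}$$

Since $T_t0\uparrow V_\infty$, every normalized solution satisfies

$$V_\infty\le V\le d(\cdot,0). \tag{5.2}$$

These bounds use only (SP) and are familiar in other settings [22], [4]. For $Y=X$ they already give the uniqueness assertion of [5, Thm. 5.4] without invertibility of $B$. The next lemma lets us decide when the two bounds agree.

LEMMA 5.1. *Assume* (P) *and either* (BC) *or* (GC). *For every region $D$ there are $C,r>0$ such that:*

(i) *if a pair has $y(0)\in D$ and $J_\infty\le r$, the chain $(y(k))$ has action at most $CJ_\infty$;*

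(ii) *if a chain has $x_0\in D$ and action $\ell\le r$, there is a pair with $y(0)=x_0$, $J_\infty\le C\ell$, and $y(k)-x_k\to0$;*

(iii) *for $x\in D$, we have $d(x,0)\le C\delta(x)$ if $\delta(x)<r$, and $\delta(x)\le Cd(x,0)$ if $d(x,0)<r$.*

*Proof.* Let $D_1$ be a region containing every point within distance $1$ of a state reached from $D$ at cost at most $1$.

(i) Apply (2.3) on $[k,k+1]$ with $z=0$ and $v=-u$. This gives

$$|\Phi_ty(k)-y(k+t)|\le C\|u\|_{L^p(k,k+1)},\qquad 0\le t\le1.$$

By (P) and (SP)(v), the $k$th term of the action is at most $C\int_k^{k+1}\{g(y)+h(u)\}\,ds$. Now sum over $k$.

(ii) Take $T$ and $M$ from Proposition 3.3, for $D_1$ and $c=1$. Let $a_j^p$ be the sum of the terms of the action with $jT\le k<(j+1)T$. Suppose that the pair has been constructed on $[0,jT]$, with

$$J_{jT}\le1,\qquad e_j:=|y(jT)-x_{jT}|\le r_1. \tag{5.3}$$

Here $r_1\le1$ is a small constant, independent of $j$, and $e_0=0$. Then $x_{jT}\in D_1$.

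Put $\eta(t)=\Phi_tx_{jT}$. If $r$ is small, repeated use of (2.3) on unit intervals gives

$$|\Phi_sx_{jT+i}-\eta(i+s)|\le Ca_j\quad(0\le i<T,\ 0\le s\le1),\qquad |x_{(j+1)T}-\eta(T)|\le Ca_j.$$

By (P), $\int_0^Tg(\eta)\,dt\le Ca_j^p\le1$. So Proposition 3.3 applies to the pair $(0,\eta)$, with $z=y(jT)-x_{jT}$. Use the resulting $v$ as the control on $[jT,(j+1)T]$. For small $r_1$, (2.3) gives

$$\sup_{0\le t\le T}|y(jT+t)-\eta(t)|\le Ce_j,\qquad |y((j+1)T)-\eta(T)|\le\tfrac14e_j+Ce_j^2\le\tfrac12e_j .$$

Using (P) again, we obtain

$$e_{j+1}\le\tfrac12e_j+Ca_j,\qquad J_{(j+1)T}-J_{jT}\le C(e_j^p+a_j^p).$$

By Minkowski's inequality, the first estimate implies $\sum_{i\le j+1}e_i^p\le(2C)^p\ell$. Hence $e_{j+1}^p+J_{(j+1)T}\le C'\ell$, with $C'$ independent of $j$. For small $r$, (5.3) thus holds at step $j+1$, and the construction continues indefinitely. We conclude that $J_\infty\le C'\ell$. Moreover, $|y(k)-x_k|\le C(e_j+a_j)$ for $jT\le k\le(j+1)T$, and this tends to zero.

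(iii) The first inequality follows from (ii). For the second, take a pair from $x$ with $J_\infty<r$ and $y(t_n)\to0$, where $t_n\to\infty$. By (2.3) along the zero pair, $y(k_n)\to0$ for $k_n=\lceil t_n\rceil$. In the chain $(y(k))$, replace the terms with $k\ge k_n$ by $0$. By (i), the new action is at most $CJ_\infty+o(1)$. □

In the bounded case all solutions bounded below can be listed. Condition (P) is not needed for this.

PROPOSITION 5.2. *Assume stability and* (BC). *Restriction to $\Lambda$ is a bijection from the solutions that are bounded below onto the functions $\psi:\Lambda\to\mathbf R$ that are bounded below and satisfy*

$$\psi(x)\le d(x,z)+\psi(z)\qquad\forall x,z\in\Lambda. \tag{5.4}$$

*Its inverse is given by*

$$V(x)=\inf_{z\in\Lambda}\{d(x,z)+\psi(z)\}. \tag{5.5}$$

*Normalized solutions correspond to $\psi\ge0$ with $\psi(0)=0$.*

*Proof.* Let $V$ be a solution bounded below, and let $\psi=V|_\Lambda$. By (5.1), we have (5.4) and the inequality $\le$ in (5.5). Take a calibrated pair from $x$ and a point $z\in\omega(y)\cap\Lambda$. Then $V(x)=J_\infty+V(z)\ge d(x,z)+\psi(z)$, which proves (5.5).

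Conversely, given $\psi$, formula (5.5) defines the function of Lemma 4.1 with $\Theta(S)=\inf_{S\cap\Lambda}\psi$. It is finite by stability and Lemma 2.2, so it is a solution. By (5.4), $V\ge\psi$ on $\Lambda$.

For the reverse inequality it suffices to show that $d(z,z)=0$ on $\Lambda$. Write $z=\lim\Phi_{t_n}x$ with $x\in N$ and $t_n\to\infty$. Apply Proposition 3.4 to the zero-cost pair starting at $\Phi_{t_n}x$. We obtain a pair starting at $z$, with limit set $\omega(x)\ni z$, whose cost is at most $C|z-\Phi_{t_n}x|$. Let $n\to\infty$. □

We can now prove the criterion.

THEOREM 5.3. *Assume* (SP), (P), *stability, and* (BC) (*respectively,* (GC)). *The following are equivalent:*

(a) *$V_\infty$ is the only normalized solution of* (1.3);

(b) *$V_\infty$ is the only normalized solution that is Lipschitz continuous on bounded sets;*

(c) *$T_t\phi\to V_\infty$ pointwise as $t\to\infty$, for every continuous $\phi\ge0$ with $\phi(0)=0$;*

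(d) *$\delta=0$ on $\Lambda$* (*respectively, $\delta(x_k)\to0$ for every chain of finite action*).

*In particular, for fixed $A,F,g,p$, uniqueness holds either for all choices of $(U,B,h)$ that satisfy these hypotheses, or for none.*

*Proof.* We compare each statement with the identity

$$V_\infty=d(\cdot,0). \tag{5.6}$$

By Theorem 4.2, (a) implies (b). Assume (b), and apply Lemma 4.1 with $\Theta(S)=0$ if $0\in S$ and $\Theta(S)=1$ otherwise. It shows that $\min\{d(\cdot,0),V_\infty+1\}$ is a normalized solution, Lipschitz continuous on bounded sets. This function must equal $V_\infty$, which gives (5.6).

Assume (5.6), and fix $x$ and $\varepsilon>0$. Some pair from $x$ has $0\in\omega(y)$ and cost at most $V_\infty(x)+\varepsilon$. At a time when $y$ is sufficiently small, switch to a pair given by Proposition 3.4 along the zero pair. The new state tends to $0$, and the total cost is at most $V_\infty(x)+2\varepsilon$. Hence $\limsup T_t\phi(x)\le V_\infty(x)$. Since $T_t\phi\ge T_t0\uparrow V_\infty$, (c) follows. Taking $\phi=V$ shows that (c) implies (a). Thus (a), (b), (c), and (5.6) are equivalent.

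Suppose now that (BC) holds. Since $V_\infty=0$ on $\Lambda$, identity (5.6) and Lemma 5.1(iii) give (d). Conversely, (d) implies $d(\cdot,0)=0$ on $\Lambda$. By (5.2), every normalized solution then vanishes on $\Lambda$, and Proposition 5.2 gives (a).

Suppose finally that (GC) holds, so that Lemma 5.1 applies with $D=Y$. The tails of a chain of finite action have actions tending to zero. Hence $V_\infty(x_k)\to0$ by part (ii). If (5.6) holds, part (iii) gives $\delta(x_k)\to0$.

Conversely, assume (d), and let $(u,y)$ be optimal at $x$. By part (i), a tail of $(y(k))$ has finite action. So $\delta(y(k))\to0$, and $d(y(k),0)\to0$ by part (iii). Therefore

$$d(x,0)\le J_k(u,y)+d(y(k),0)\longrightarrow V_\infty(x),$$

which proves (5.6). □

When $\Lambda$ is small, (d) becomes a topological condition. For $x\in N$, write $x\rightsquigarrow0$ if some bounded subset of $N$ contains, for every $\varepsilon>0$, a finite sequence $x_0=x,x_1,\dots,x_n=0$ with $|x_{k+1}-\Phi_1x_k|<\varepsilon$ for all $k<n$.

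THEOREM 5.4. *Assume* (SP), (P), *stability, and* (BC). *If the normalized solution is unique, then $x\rightsquigarrow0$ for all $x\in\Lambda$. The converse holds if $\Lambda$ has zero $p$-dimensional Hausdorff measure in $Y$.*

*Proof.* Assume uniqueness, and let $x\in\Lambda$. By (5.6), there are pairs $(u_i,y_i)$ from $x$, with $0\in\omega(y_i)$, whose costs tend to zero. Their states are uniformly bounded. As in Lemma 5.1(iii), $y_i(n_i)\to0$ for suitable integers $n_i\ge1$.

By Lemma 5.1(i), $\sup_k|y_i(k+1)-\Phi_1y_i(k)|\to0$. Also $\sup_k\operatorname{dist}(y_i(k),N)\to0$, because by Lemma 2.1 any sequence of integer shifts has a subsequence converging to a pair of zero cost. Replace the points $y_i(k)$, $0<k<n_i$, by nearby points of $N$, and $y_i(n_i)$ by $0$. Since $\Phi_1$ is Lipschitz continuous on bounded sets, $x\rightsquigarrow0$.

For the converse, let $V$ be a normalized solution. If $a\in N$, then $V(\Phi_ta)$ is nondecreasing in $t$. So $V$ is constant on $\omega(a)$, where it equals $\lim V(\Phi_ta)$.

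Let $x,z\in\Lambda$ be close to each other and lie in a given ball. The chain $x,\Phi_1z,\Phi_2z,\dots$ has action at most $C|x-z|^p$. Lemma 5.1(ii) gives $d(x,z')\le C|x-z|^p$ for some $z'\in\omega(z)$. The points $z$ and $z'$ lie in the same set $\omega(a)$, so $V(z')=V(z)$. By (5.1) and symmetry,

$$|V(x)-V(z)|\le C|x-z|^p .$$

The hypothesis on $\Lambda$ now implies that $V(\Lambda)$ has Lebesgue measure zero.

Suppose that $V(x)>0$ for some $x\in\Lambda$, and choose $c\in\,]0,V(x)[\,\setminus V(\Lambda)$. Let $(x^i_k)_{k\le n_i}$ realize $x\rightsquigarrow0$ with $\varepsilon=1/i$. Let $j_i<n_i$ be the last index with $V(x^i_{j_i})\ge c$. Since $\Phi_1$ is compact and $N$ is closed, along a subsequence $x^i_{j_i}\to a\in N$. Then $V(\Phi_ka)\ge V(a)\ge c$, and $x^i_{j_i+k}\to\Phi_ka$ whenever these points are defined.

If $n_i-j_i=k$ for infinitely many $i$, then $\Phi_ka=0$, which contradicts $V(0)=0$. So $n_i-j_i\to\infty$, and $V(\Phi_ka)=c$ for all $k\ge1$. Then $V=c$ on $\omega(a)\subset\Lambda$, contrary to the choice of $c$. Thus $V=0$ on $\Lambda$, and $V=V_\infty$ by Proposition 5.2. □

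*Remark* 5.5. "Zero measure" cannot be replaced by "finite measure", as an example of the type used by Whitney and Mather shows. By [1], there is an arc $\sigma:[0,1]\to\mathbf R^m$, for some $m$, with $\sigma(0)=0$ and $|\sigma(s)-\sigma(t)|^2$ comparable to $|s-t|$. Its image $\Gamma$ has finite two-dimensional measure. Let $g$ be the square of the regularized distance to $\Gamma$ [23, Chap. VI]. It is of class $C^{1,1}$ and comparable to $\operatorname{dist}(\cdot,\Gamma)^2$.

Take $A=0$, $F=0$, $B=1$, and $h(u)=|u|^2$. The problem is stable, (BC) holds, $N=\Lambda=\Gamma$, and $x\rightsquigarrow0$ on $\Gamma$. Given a chain from $\sigma(1)$ to $0$, let $\sigma(s_k)$ be a point of $\Gamma$ nearest to $x_k$. Then

$$1\le\sum_k|s_{k+1}-s_k|\le C\sum_k\{|x_{k+1}-x_k|^2+g(x_k)+g(x_{k+1})\}\le2C\ell .$$

So $\delta(\sigma(1))>0$, and uniqueness fails.

## 6. Application to a semilinear heat equation with localized control

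Let $\Omega\subset\mathbf R^n$ be a smooth, bounded, connected open set, and let $\mathcal O\subset\Omega$ be any nonempty open subset. Consider

$$y_t=\Delta y+f(y)+\chi_{\mathcal O}u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega. \tag{6.1}$$

We assume that $f\in C^2(\mathbf R)$, $f(0)=0$, and $sf(s)\le0$ for $|s|\ge s_0$. Let $p\ge2$ and $p>1+n/2$. Take $X=L^p(\Omega)$, $Y=C_0(\Omega)$, $U=L^p(\mathcal O)$, and

$$h(u)=\tfrac1p|u|^p,\qquad g(y)=\tfrac1p|Ky|^p,$$

where $K$ is a bounded linear operator from $Y$ into some $L^p$ space, possibly $\mathbf R$.

The heat semigroup satisfies (SP)(i) with $\alpha=n/(2p)$. To bound the states, let $\zeta$ solve $\zeta_t=\Delta\zeta+\chi_{\mathcal O}u$ with zero initial and boundary data. The semigroup decays exponentially, so $|\zeta(t)|\le C\|u\|_p$ for all $t$. The maximum principle, applied to $y-\zeta$, gives

$$|y(t)|\le|y(0)|+s_0+2C\|u\|_p.$$

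Thus (SP), (P), and (BC)(i) hold.

Condition (BC)(ii) follows from a theorem in [13]. If $a\in L^\infty((0,1)\times\Omega)$, the equation $w_t=\Delta w+aw+\chi_{\mathcal O}v$, with Dirichlet conditions and $w(0)=z$, admits a control such that

$$w(1)=0,\qquad \|v\|_{L^\infty((0,1)\times\mathcal O)}\le C|z|_{L^2(\Omega)}. \tag{6.2}$$

Here $C$ depends only on $\Omega$, $\mathcal O$, and a bound for $a$.

The uncontrolled equation is a gradient system with energy

$$E(y)=\int_\Omega\Big\{\tfrac12|\nabla y|^2-\int_0^yf(s)\,ds\Big\}\,d\xi.$$

By the invariance principle [14, §4.3], $\Lambda$ is the set of equilibria $e$ with $Ke=0$. If $n=1$, the equilibria are parametrized, in a locally Lipschitz way, by their slope at an endpoint. So $\Lambda$ then has zero $p$-dimensional measure. We have proved the following.

THEOREM 6.1. *If the problem for* (6.1) *is stable, then Theorem 4.2, Proposition 5.2, and Theorem 5.3 apply. The normalized solution is unique if and only if $\delta(e)=0$ for every equilibrium $e$ with $Ke=0$. For $n=1$, this holds if and only if $e\rightsquigarrow0$ for every such $e$.*

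*Remark* 6.2. For $n=1$, the same conclusions hold for a scalar control, $Bu=u\,b$ with $b\in X$, under the following condition: for each $e\in\Lambda$, $b$ is not orthogonal to any eigenfunction of $\Delta+f'(e)$ with nonnegative eigenvalue. These eigenvalues are simple and finite in number. The corresponding modes can therefore be steered to zero, after which the others decay. This gives (BC)(ii).

In the next example stability can be verified, and the size of the solution set computed.

THEOREM 6.3. *Let $\Omega=\,]0,\pi[$, $p=2$, $f(y)=\mu y-y^3$ with $\mu>0$, and $Ky=\int_0^\pi y\,d\xi$. For every $\mathcal O$ the problem is stable. The restrictions to $\Lambda$ of the normalized solutions form a convex polyhedron of dimension*

$$2\,\#\{j\ge1;\ 4j^2<\mu\}.$$

*In particular, uniqueness holds if and only if $\mu\le4$.*

*Proof.* To prove stability we move along steady states, an idea taken from [8]. Every uncontrolled orbit comes arbitrarily close to some equilibrium $e$. For $0\le s\le1$, let $e_s^-$ solve $\varphi''+f(\varphi)=0$ with $\varphi(0)=0$ and $\varphi'(0)=se'(0)$. Define $e_s^+$ in the same way from the endpoint $\pi$. By conservation of $\varphi'^2/2+\int_0^\varphi f$, and since $f$ is odd, both functions exist on $[0,\pi]$ and are bounded by $|e|$.

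Join $e_s^-$ to $e_s^+$ by a fixed smooth cutoff inside an interval contained in $\mathcal O$. This gives a continuous path of constant pairs $(u_s,e_s)$, with $e_1=e$, $e_0=0$, and $u_0=0$. By (6.2) and (2.3), there is $r>0$, independent of $s$, with the following property: a distance $\rho\le r$ from $e_s$ can be halved in unit time, by a control $u_s+O(\rho)$. Finitely many such steps lead to within $r$ of $0$. Further steps at $s=0$ make the state and the control decay exponentially, so the cost is finite.

By [6], the nonzero equilibria are $\pm\varphi_k$ with $1\le k<\sqrt\mu$, where $\varphi_k$ consists of $k$ congruent arches of alternating sign. Hence $\Lambda$ consists of $0$ and of the $\pm\varphi_k$ with $k$ even. By Proposition 5.2, the normalized solutions correspond to the polyhedron

$$\psi(0)=0,\qquad\psi\ge0,\qquad\psi(e)-\psi(\hat e)\le d(e,\hat e)\quad(e,\hat e\in\Lambda,\ e\neq\hat e). \tag{6.3}$$

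We claim that $e\ne\hat e$ and $d(e,\hat e)=0$ imply $E(\hat e)<E(e)$. Take pairs $(u_i,y_i)$ from $e$, with $\hat e\in\omega(y_i)$, whose costs tend to zero. Multiplying (6.1) by $\partial_ty_i$ and using the lower semicontinuity of $E$, we find

$$E(\hat e)+\tfrac12\int_0^\infty|\partial_ty_i|_X^2\,dt\le E(e)+J_\infty(u_i,y_i).$$

If $E(\hat e)\ge E(e)$, the integrals tend to zero. Choose $\rho\in\,]0,|e-\hat e|[$ such that no point of $\Lambda$ has distance $\rho$ from $e$, and choose $t_i$ with $|y_i(t_i)-e|=\rho$. By (2.3), $t_i\ge1$ for large $i$. By Lemma 2.1, a subsequence of the pairs shifted by $t_i$ converges to a pair with zero cost and constant state. This state is a point of $\Lambda$ at distance $\rho$ from $e$, a contradiction. The claim follows.

Finally, $E(e)=-\frac14\int_0^\pi e^4\,d\xi<0$ at every nonzero equilibrium. For small $\kappa>0$, the function $\psi=-\kappa E$ vanishes at $0$ and is positive elsewhere on $\Lambda$. By the claim, it satisfies the last inequalities in (6.3) strictly. The polyhedron therefore has dimension $\#\Lambda-1$. □

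*Remark* 6.4. Uniqueness does not require stability of the closed loop. In the same equation let $\mu>1$ and $g(y)=\int_0^\pi\min\{y,0\}^2d\xi$, and take the positive equilibrium $\varphi_1$ as the origin of the state space. Conditions (SP), (P), (BC), and stability are verified as above.

In the original coordinates, $N=\{y\ge0\}$ and $\Lambda=\{0,\varphi_1\}$. For small $\varepsilon>0$, the orbit of $\varepsilon\sin\xi$ increases to $\varphi_1$. By Theorem 5.4, there is exactly one nonnegative solution vanishing at $\varphi_1$. Yet the optimal state starting from $0$ stays there forever, so the hypothesis of [5, Thm. 5.4] on optimal states fails.

## REFERENCES

[1] P. ASSOUAD, *Plongements lipschitziens dans* $\mathbf R^n$, Bull. Soc. Math. France, 111 (1983), pp. 429–448.

[2] V. BARBU, S. S. RODRIGUES, AND A. SHIRIKYAN, *Internal exponential stabilization to a nonstationary solution for 3D Navier–Stokes equations*, SIAM J. Control Optim., 49 (2011), pp. 1454–1478.

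[3] O. BERNARDI, M. SENSI, AND J. WISEMAN, *Recurrent sets and Lyapunov functions: from topological dynamics to weak KAM theory*, arXiv:2611.27887.

[4] D. P. BERTSEKAS, *Stable optimal control and semicontractive dynamic programming*, SIAM J. Control Optim., 56 (2018), pp. 231–252.

[5] P. CANNARSA AND G. DA PRATO, *Nonlinear optimal control with infinite horizon for distributed parameter systems and stationary Hamilton–Jacobi equations*, SIAM J. Control Optim., 27 (1989), pp. 861–875.

[6] N. CHAFEE AND E. F. INFANTE, *A bifurcation problem for a nonlinear partial differential equation of parabolic type*, Applicable Anal., 4 (1974), pp. 17–37.

[7] C. CONLEY, *Isolated Invariant Sets and the Morse Index*, American Mathematical Society, Providence, RI, 1978.

[8] J.-M. CORON AND E. TRÉLAT, *Global steady-state controllability of one-dimensional semilinear heat equations*, SIAM J. Control Optim., 43 (2004), pp. 549–569.

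[9] R. EASTON, *Chain transitivity and the domain of influence of an invariant set*, in Lecture Notes in Math. 668, Springer, Berlin, 1978, pp. 95–102.

[10] A. FATHI, A. FIGALLI, AND L. RIFFORD, *On the Hausdorff dimension of the Mather quotient*, Comm. Pure Appl. Math., 62 (2009), pp. 445–500; arXiv:0711.1359.

[11] A. FATHI AND P. PAGEAULT, *Aubry–Mather theory for homeomorphisms*, Ergodic Theory Dynam. Systems, 35 (2015), pp. 1187–1207.

[12] A. FATHI AND A. SICONOLFI, *PDE aspects of Aubry–Mather theory for quasiconvex Hamiltonians*, Calc. Var. Partial Differential Equations, 22 (2005), pp. 185–228.

[13] E. FERNÁNDEZ-CARA AND E. ZUAZUA, *Null and approximate controllability for weakly blowing up semilinear heat equations*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 17 (2000), pp. 583–616.

[14] D. HENRY, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer, Berlin, 1981.

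[15] V. KUČERA, *On nonnegative definite solutions to matrix quadratic equations*, Automatica, 8 (1972), pp. 413–423.

[16] S. KUKSIN, V. NERSESYAN, AND A. SHIRIKYAN, *Exponential mixing for a class of dissipative PDEs with bounded degenerate noise*, Geom. Funct. Anal., 30 (2020), pp. 126–187.

[17] K. KUNISCH AND B. PRIYASAD, *Continuous differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints*, arXiv:2108.12888.

[18] M. MOTTA AND C. SARTORI, *The value function of an asymptotic exit-time optimal control problem*, arXiv:1312.7443.

[19] ———, *Asymptotic problems in optimal control with a vanishing Lagrangian and unbounded data*, arXiv:1406.7655.

[20] E. PRIOLA AND J. ZABCZYK, *Null controllability with vanishing energy*, SIAM J. Control Optim., 42 (2003), pp. 1013–1032.

[21] R. J. SACKER AND G. R. SELL, *Dichotomies for linear evolutionary equations in Banach spaces*, J. Differential Equations, 113 (1994), pp. 17–67.

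[22] P. SORAVIA, *Optimality principles and representation formulas for viscosity solutions of Hamilton–Jacobi equations.* I, Adv. Differential Equations, 4 (1999), pp. 275–296.

[23] E. M. STEIN, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[24] E. TRÉLAT, G. WANG, AND Y. XU, *Characterization by observability inequalities of controllability and stabilization properties*, Pure Appl. Anal., 2 (2020), pp. 93–122.
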